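# How Invasive Must Randomization Be for Collecting Unbiased Preferences?

Claude

*Autonomous unpublished manuscript*

## Abstract

FairPairs obtains unbiased preferences by randomly flipping adjacent search results, and its guarantee allows each click to depend on the entire result page. We ask how much disturbance such a guarantee requires. We show that the answer is governed by the exposure matrix, which gives the probability of each document appearing at each rank. For any exposure matrix, the maximum entropy randomization collects unbiased votes with efficiency at least $(2\rho-1)^2$ at every two adjacent ranks whose exposures have overlap $\rho\ge 1/2$. For each such $\rho$, no method can guarantee more. In contrast, the standard way of realizing an exposure matrix provides only $O(\log n)$ unbiased comparisons on a page of $n$ results. Finally, we find the largest possible number of comparisons when results may move by at most $d$ ranks, exactly for $d=1$ and asymptotically for large $d$.

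## Introduction

Clicks on search results reflect presentation as well as relevance. Radlinski and Joachims (2006) separated the two with the FairPairs algorithm. It divides a ranking into adjacent pairs, starting at a random offset, and flips each pair with probability $1/2$. A click on the lower result of a pair counts as a vote for it over the upper one. These votes favor the more relevant document even if users are influenced in arbitrary ways by everything else on the page.

The method was described as minimally invasive, but to our knowledge the minimum has never been studied. There is reason to expect it to be high. Since a click can depend on the whole page, the two orders of a pair must be matched in each of exponentially many contexts. Moreover, neighboring pairs overlap, and FairPairs avoids this conflict by giving up half of them.

In this paper, we show that matching every context costs little more than matching two marginal distributions. If two adjacent ranks are occupied by roughly the same documents on average, then the maximum entropy distribution with those averages makes the two ranks roughly interchangeable given the whole page. This holds at all ranks at once, with sharp constants that do not depend on the number of results. A search engine that already randomizes smoothly can therefore collect unbiased preferences without changing the exposure of any document at any rank.

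We also determine in which senses FairPairs is minimal. No method gets as many unweighted comparisons while moving fewer documents. However, with exactly the same exposure, weighted votes can raise its efficiency from $1/2$ to $4/7$. When results must stay within one rank, the best possible fraction of pairs compared is $1-1/\sqrt5\approx0.553$ on long lists. When they must stay within $d$ ranks, the smallest possible fraction of pairs lost is $(1+o(1))/(2d)$, half of what shuffling in blocks loses.

We first review related work and present the method. We then prove its guarantee, discuss its use, and turn to bounded displacement.

## Randomization Alternatives

Later work has used randomized result pages in three main ways. The first keeps the flips of FairPairs and builds a learner around them (Raman *et al.* 2013; Li *et al.* 2019). Oosterhuis and de Rijke (2018) instead sample pages from a Plackett-Luce model and reweight each inferred preference using the probability of the page with the pair exchanged. The weights we use are theirs. Our question is which distribution over pages to use.

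The second assumes a specific model of position bias and randomizes to estimate it (Joachims, Swaminathan, & Schnabel 2017; Wang *et al.* 2018). The distribution over pages has also been optimized for comparing two rankers (Radlinski & Craswell 2013; Oosterhuis & de Rijke 2020). These guarantees do not cover arbitrary dependence on the rest of the page.

The third randomizes to share exposure among documents. Singh and Joachims (2018) choose an exposure matrix and realize it by a Birkhoff-von Neumann decomposition into at most $n^2$ pages. Heuss, Sarvi, and de Rijke (2022) use the freedom in this decomposition to avoid pages on which documents interact. We use the same freedom to cancel such interactions.

On the theoretical side, our main tool is Alexandrov's inequality for permanents. The closest argument we know is that of Anari, Haqi, and Ma (2026). For a problem about rounding to subsets, they bound the total electrical flow in graphs whose adjacency matrix has one positive eigenvalue. Our bound for unweighted votes reduces to an estimate of this kind, and we do not claim that step as new. The bound for weighted votes needs a different, nonlinear argument.

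## Invasiveness

Number the documents $1,\dots,n$ in their original order. A *page* is a permutation $\pi$ that shows document $\pi(p)$ at rank $p$. We write $\pi^p$ for the page with ranks $p$ and $p+1$ exchanged. A *design* is a probability distribution $\mu$ over pages.

**Definition 1 (Exposure).** *The exposure matrix of a design is $M_{ip}=\mu(\pi(p)=i)$. The design has displacement at most $d$ if $M_{ip}=0$ whenever $|i-p|>d$.*

By Birkhoff's theorem, the exposure matrices are exactly the doubly stochastic matrices. Exposure determines how many documents move, how far they move, and the expectation of any quality measure that sums over ranks, such as discounted cumulative gain. We therefore treat designs with equal exposure as equally invasive.

Equally invasive designs need not be equally useful. For example, show the original ranking half of the time. A quarter of the time flip all of $(1,2),(3,4),\dots$, and otherwise flip all of $(2,3),(4,5),\dots$. This three-page design has exactly the exposure of FairPairs. Yet for $n\ge5$ it never shows both orders of a pair in the same context, and we will see that it provides no unbiased votes.

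**Definition 2 (Distance and Overlap).** *The distance and the (Bhattacharyya) overlap between ranks $p$ and $p+1$ are*

$$\delta_p=\tfrac12\sum_i|M_{ip}-M_{i,p+1}|,\qquad \rho_p=\sum_i\sqrt{M_{ip}M_{i,p+1}}.$$

## Feedback at Fixed Exposure

We begin with an example, for $n\ge3$. Scan the original ranking from the top. Flip the current document with the next one with probability $1/3$, or $1/4$ at the very first rank. After a flip advance by two ranks, and otherwise by one. By induction, every pair is flipped with probability $1/4$, so the exposure is again that of FairPairs.

Adding one interior flip to a page multiplies its probability by $(1/3)/(2/3)^2=3/4$, whatever the rest of the page is. We can thus count a click on the lower result of a flipped pair with weight $4/7$. If both documents are in their original places, we count it with weight $3/7$. The two orders then receive equal total weight in every context.

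Table 1 gives the general method, which we call FreePairs. The example is the case where $A$ is tridiagonal.

| Step | Action |
|---|---|
| 1 | Given $M$, find the design of maximum entropy with exposure $M$. It has the form $\mu(\pi)\propto\prod_pA_{\pi(p),p}$ for a nonnegative matrix $A$. |
| 2 | Draw $\pi$ from $\mu$ and present it. |
| 3 | If $j=\pi(p+1)$ is clicked and $i=\pi(p)$, record a vote for $j$ over $i$ of weight $A_{jp}A_{i,p+1}/(A_{jp}A_{i,p+1}+A_{ip}A_{j,p+1})$. |

Table 1: The FreePairs algorithm.

The product form in step 1 is standard. Any page that uses only positive entries of $M$ occurs in some design with exposure $M$: subtract a small multiple of its permutation matrix and apply Birkhoff's theorem. The entropy maximizer is therefore positive on all such pages, and Lagrange multipliers give the product.

More generally, suppose that a click at rank $p+1$ counts as $w_p(\pi)\ge0$ votes for $\pi(p+1)$ over $\pi(p)$. Call the weights *balanced* if

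$$\mu(\pi)w_p(\pi)=\mu(\pi^p)w_p(\pi^p)\quad\text{for all }\pi.$$

**Definition 3 (Yield and Efficiency).** *The yield $y_p$ is the maximum of $\mathbb E w_p$ over balanced weights in $[0,1]$. The efficiency $e_p$ is the maximum of $(\mathbb Ew_p)^2/\mathbb Ew_p^2$ over all balanced weights, with $0/0=0$. The total yield is $Y=\sum_{p<n}y_p$.*

Yield describes unweighted voting, where $w_p$ is the probability that the pair is put to a vote. Efficiency is the effective sample size per query. Suppose the better document of a pair has an advantage of at least $\gamma$ in click probability at the lower rank. Then correct minus incorrect votes has mean at least $\gamma\,\mathbb Ew_p/2$ and variance at most $\mathbb Ew_p^2$.

Maximizing over the common value of the two sides of each balance equation gives

$$y_p=\sum_\pi\min\{\mu(\pi),\mu(\pi^p)\},\qquad e_p=\sum_\pi\frac{2\mu(\pi)\mu(\pi^p)}{\mu(\pi)+\mu(\pi^p)}.$$

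The second formula follows from Cauchy-Schwarz. It is attained at $w_p(\pi)=\mu(\pi^p)/(\mu(\pi)+\mu(\pi^p))$, which is the weight in step 3. Let $\kappa_p=\sum_\pi\sqrt{\mu(\pi)\mu(\pi^p)}$. The inequalities between means, and Cauchy-Schwarz again, give

$$y_p\le e_p\le\kappa_p,\qquad \kappa_p^2\le e_p.\tag{1}$$

FairPairs has $y_p=1/2$. Reweighting its votes gives only $e_p=1/2+O(2^{-n/2})$, because two of its pages that differ by one flip are equally likely unless one is the original ranking. Our example has $e_p=4/7$ at interior pairs and $2/3$ at the two end pairs.

## Theoretical Analysis

We first show that balanced votes are the only sound way to add up clicks. We then bound what any design can achieve, and prove that FreePairs comes close.

### Sound Votes

We use the two assumptions of Radlinski and Joachims (2006). Document $i$ has relevance $r_i\in[0,1]$.

**Assumption 1 (Document Identity).** *The probability of a click at rank $p$ is a function $c_p(r_{\pi(1)},\dots,r_{\pi(n)})$ of the displayed relevances.*

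**Assumption 2 (Relevance Score).** *Fix the relevances outside ranks $p$ and $p+1$. Write $f(t,b)$ for $c_{p+1}$ as a function of the relevances at these two ranks. For all $t,b$ and all $r>r'$,*

$$f(t,r)-f(t,r')>f(r,b)-f(r',b).$$

A *credit rule* for documents $i,j$ adds an arbitrary real number $u(\pi,p)$ to a score whenever rank $p$ of page $\pi$ is clicked. It is *sound* if the expected score is nonnegative when $r_i>r_j$ and nonpositive when $r_i<r_j$. This must hold for all distinct relevances and all users satisfying the assumptions.

**Theorem 1.** *Let $x(\pi,p)=\mu(\pi)u(\pi,p)$. A credit rule is sound if and only if $x$ vanishes except at the lower rank of an adjacent pair occupied by $i$ and $j$, and*

$$x(\pi,p+1)=-x(\pi^p,p+1)\ge0\quad\text{whenever }(\pi(p),\pi(p+1))=(j,i).$$

*Proof.* Sufficiency is the original FairPairs argument. Setting $t=b=r'$ gives $f(r',r)>f(r,r')$, so each pair of pages $\pi,\pi^p$ contributes with the correct sign.

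For necessity, fix distinct relevances. The function $f(t,b)=\alpha+\beta(b-t)$ is allowed whenever $0<\beta\le\alpha\le1/2$. We may choose $\alpha,\beta$ separately for each rank and context, and $c_1$ is unrestricted. By continuity, soundness extends to parameters equal to zero.

Set all click probabilities to zero except at rank $p+1$ in the context of one page $\pi$. Only $\pi$ and $\pi^p$ have this context. With $x=x(\pi,p+1)$ and $x'=x(\pi^p,p+1)$, the expected score is

$$\alpha(x+x')+\beta\,(r_{\pi(p+1)}-r_{\pi(p)})(x-x').$$

Taking $\beta=0<\alpha$ and both orders of $r_i,r_j$ forces $x+x'=0$. Now take $\beta>0$. If the pair is not $\{i,j\}$, the signs of $r_{\pi(p+1)}-r_{\pi(p)}$ and $r_i-r_j$ can be chosen independently, forcing $x=0$. If the pair is $(j,i)$, we get $x\ge0$. Finally, letting only $c_1$ be nonzero, on a single page, forces $x(\pi,1)=0$. □

### Limits on Every Design

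**Theorem 2.** *Every design satisfies the following, where $H$ is entropy in bits:*

*(a) $y_p\le1-\delta_p$ and $e_p\le\rho_p$;*

*(b) $Y\le n-\sum_i\max_pM_{ip}$;*

*(c) $Y\le\sum_pe_p\le H(\mu)$.*

*Proof.* Over the pages with $\pi(p)=i$, the numbers $\mu(\pi)$ sum to $M_{ip}$ and the numbers $\mu(\pi^p)$ sum to $M_{i,p+1}$. These pages contribute at most $\min(M_{ip},M_{i,p+1})$ to $y_p$, and at most $\sqrt{M_{ip}M_{i,p+1}}$ to $\kappa_p$. With (1), this gives (a).

Pad each row of $M$ with a zero at both ends. Its successive absolute differences then sum to at least twice its maximum. Adding over rows gives $2+2\sum_p\delta_p\ge2\sum_i\max_pM_{ip}$, and (b) follows from (a).

For (c), use the chain rule and the fact that conditioning reduces entropy:

$$H(\mu)\ge\sum_{p<n}H\big(\pi(p)\mid \pi(q),\ q\notin\{p,p+1\}\big).$$

Each conditioning leaves two possible pages. A choice with probabilities $t,1-t$ has entropy at least $4t(1-t)$, so term $p$ is at least $e_p$. □

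By (b), the total yield is at most the expected number of documents moved. FairPairs attains equality, with both equal to $(n-1)/2$. It is also within one bit of equality in (c).

Part (c) is a weighted form of the known bound on the average degree of subgraphs of the permutahedron (see Collares, Doolittle, & Erde 2024). It shows that any decomposition into at most $n^2$ pages has total efficiency at most $2\log_2n$, however much it disturbs the ranking.

### The FreePairs Guarantee

Our main result is a converse to Theorem 2(a).

**Theorem 3.** *For every exposure matrix, the maximum entropy design satisfies, at all ranks $p$ simultaneously,*

$$e_p\ge\big(\max\{2\rho_p-1,0\}\big)^2\qquad\text{and}\qquad y_p\ge1-3\delta_p.$$

We prove this for every design of the form $\mu(\pi)=\prod_qA_{\pi(q),q}/\operatorname{per}A$. All quantities involved are continuous in $A$ where the permanent is positive, so we may assume that all entries of $A$ are positive.

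Fix $p$, and let $a,b$ be columns $p,p+1$ of $A$. For $i\ne j$, let $B_{ij}$ be the permanent of $A$ with these columns and rows $i,j$ deleted. Put $B_{ii}=0$ and $B(x,z)=\sum_{i,j}x_iz_jB_{ij}$. Thus $B(x,z)$ is the permanent of $A$ with the two columns replaced by $x$ and $z$. Alexandrov's inequality (see van Lint 1981) states that, for every positive vector $z$ and real vector $x$,

$$B(x,z)^2\ge B(x,x)B(z,z).$$

**Lemma 1.** *For a positive vector $z$, let $C_{ij}=z_iz_jB_{ij}/B(z,z)$ and $\nu_i=\sum_jC_{ij}$. There are unit vectors $v_1,\dots,v_n$ with*

$$C_{ij}=\nu_i\nu_j\big(1-\langle v_i,v_j\rangle\big),\qquad\sum_i\nu_iv_i=0.$$

*Proof.* Let $G_{ij}=1-C_{ij}/(\nu_i\nu_j)$. For a real vector $h$, put $x_i=z_ih_i/\nu_i$. Then

$$h^\top Gh=\frac{B(x,z)^2-B(x,x)B(z,z)}{B(z,z)^2}\ge0.$$

Since $G_{ii}=1$, this makes $G$ the Gram matrix of unit vectors. As $\nu$ sums to one, $G\nu=0$, which gives the second identity. □

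*Proof of Theorem 3.* The probability of showing $i$ at rank $p$ and $j$ at rank $p+1$ is $P_{ij}=a_ib_jB_{ij}/\operatorname{per}A$. On every such page, $\mu(\pi)/\mu(\pi^p)=P_{ij}/P_{ji}$. Hence

$$\kappa_p=\sum_{i,j}\sqrt{P_{ij}P_{ji}},\qquad1-y_p=\tfrac12\sum_{i,j}|P_{ij}-P_{ji}|.$$

*Efficiency.* Apply Lemma 1 with $z_i=\sqrt{a_ib_i}$. Choose $s_i>0$ proportional to $\sqrt{a_i/b_i}$, scaled so that $\sum_i\nu_is_i=\sum_i\nu_i/s_i$. Call this common value $\sigma$. Since $\kappa_p=B(z,z)/\operatorname{per}A$, we have

$$P_{ij}=\kappa_p\,C_{ij}\,s_i/s_j.$$

The row and column sums of $P$ are columns $p$ and $p+1$ of $M$. By the inequality of arithmetic and geometric means,

$$2\rho_p\le\sum_i\frac{M_{ip}}{s_i}+\sum_jM_{j,p+1}s_j=\kappa_p\sum_{i,j}C_{ij}\Big(\frac1{s_j}+s_i\Big)=2\kappa_p\sigma.\tag{2}$$

Let $u_+=\sum_i\nu_is_iv_i$ and $u_-=\sum_i\nu_iv_i/s_i$. Because $\sum_i\nu_iv_i=0$,

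$$u_++u_-=\sum_i\nu_i\Big(s_i+\frac1{s_i}-2\Big)v_i.$$

The coefficients are nonnegative and sum to $2\sigma-2$. As the $v_i$ are unit vectors,

$$\langle u_+,u_-\rangle\le\tfrac14\|u_++u_-\|^2\le(\sigma-1)^2.$$

It follows that

$$1=\sum_{i,j}P_{ij}=\kappa_p\big(\sigma^2-\langle u_+,u_-\rangle\big)\ge\kappa_p(2\sigma-1).$$

Together with (2), this gives $\kappa_p\ge2\rho_p-1$. The first claim follows from (1).

*Yield.* Now apply Lemma 1 with $z=b$, so that $P_{ij}=\theta_iC_{ij}$ for numbers $\theta_i$ proportional to $a_i/b_i$. Then $1-y_p=\frac12\sum_{i,j}C_{ij}|\theta_i-\theta_j|$ is the total electrical flow for conductances $C$ and potentials $\theta$. This is the setting of Anari, Haqi, and Ma (2026), and we include the estimate for completeness.

Put

$$u=\sum_i\nu_i\theta_iv_i,\qquad g_i=\theta_i-\sum_j\nu_j\theta_j+\langle v_i,u\rangle,\qquad\Gamma=\sum_i\nu_iv_iv_i^\top.$$

We have $M_{ip}-M_{i,p+1}=\sum_jC_{ij}(\theta_i-\theta_j)=\nu_ig_i$. Therefore

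$$\sum_i\nu_i|g_i|=2\delta_p,\qquad\|u+\Gamma u\|=\Big\|\sum_i\nu_ig_iv_i\Big\|\le2\delta_p.$$

The matrix $\Gamma$ is positive semidefinite with trace one, so $\|\Gamma u\|\le\|u\|$. By Lemma 1,

$$\sum_{i,j}C_{ij}\langle v_i-v_j,u\rangle^2=2\langle u,\Gamma u\rangle+2\|\Gamma u\|^2\le\|u+\Gamma u\|^2\le4\delta_p^2.$$

Finally, $\theta_i-\theta_j=g_i-g_j-\langle v_i-v_j,u\rangle$. Since $C$ sums to one, the triangle inequality and Cauchy-Schwarz give

$$1-y_p\le\sum_i\nu_i|g_i|+\tfrac12\cdot2\delta_p=3\delta_p.\qquad\square$$

Comparing with Theorem 2(a), FreePairs loses at most three times as much yield at each rank as any equally invasive design. It loses at most four times as much efficiency, since $1-e_p\le4(1-\rho_p)$. This holds even against a design optimized for that rank alone. If every $\delta_p\le1/6$, for instance, its total yield is at least $(n-1)/2$, against at most $2\log_2n$ for the Birkhoff-von Neumann decomposition.

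### Tightness

**Theorem 4.** *For every $\rho\in[1/2,1]$ there is an exposure matrix with $\rho_1=\rho$ for which every design has $e_1=(2\rho-1)^2$. The constant 3 in Theorem 3 cannot be reduced for the maximum entropy design, and no design rule can achieve a constant below 2.*

*Proof.* For $t\in[0,1/4]$, show $(2,1,3)$ and $(1,3,2)$ with probability $t$ each. Show $(1,2,3)$ and $(3,1,2)$ with probability $\frac12-t$ each. Document 1 is never last, so any design with this exposure uses only these four pages. Their probabilities must be $M_{21},M_{32},M_{22},M_{31}$ respectively, so the design is unique. We compute

$$\rho_1=\tfrac12+2\sqrt{t(\tfrac12-t)},\qquad e_1=16t(\tfrac12-t)=(2\rho_1-1)^2,\qquad y_1=4t=1-2\delta_1.$$

For the constant 3, let $A$ have the columns $(2t,1+\frac t2,1-\frac t2,0)$, $(t,1,1,t)$, $(1,0,1,0)$ and $(0,1,0,1)$. Like every product design, this maximizes entropy for its own exposure. Take $p=1$ and $t\to0$. The difference $P_{ij}-P_{ji}$ is $t/2+O(t^2)$ for $(i,j)=(1,2),(2,3),(3,4)$, and $O(t^2)$ for the other pairs. Hence $1-y_1=3t/2+O(t^2)$, while $\delta_1=t/2+O(t^2)$. □

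Overlap $1/2$ is thus an exact threshold. Above it, unbiased votes can always be collected without changing exposure. At $1/2$, this can be impossible.

## Practical Considerations

Finding $A$ from $M$ is a convex optimization problem (Singh & Vishnoi 2014). An error in fitting $A$ changes the exposure but does not bias the votes, since step 3 is balanced for every $A$. Each weight uses only four entries of $A$.

With displacement at most $d$, the set of documents in the top $p$ ranks takes at most $4^d$ values. Dynamic programming then samples exactly in $O(nd4^d)$ arithmetic operations. For general $A$, polynomial time sampling is possible to any prescribed accuracy (Jerrum, Sinclair, & Vigoda 2004), and the votes are unbiased to that accuracy.

Our measures have limits. Equal exposure need not preserve quality measures that depend on interactions between results. Yield and efficiency count opportunities for a vote, without specifying which documents are compared or how often users click. Finally, Theorem 1 concerns rules that add up credit for clicks, and a narrower user model would admit more such rules.

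## Bounded Displacement

So far the exposure has been given. We now choose it as well, subject only to a limit on displacement.

### Within One Rank

A page of displacement at most one is a sequence of *singles* (unmoved documents) and flipped adjacent pairs. The number of such pages of length $k$ is the Fibonacci number $f_k$, with $f_0=f_1=1$. Let $m_k$ be their average number of flips.

Two such pages differ by an adjacent exchange exactly when a flip in one is replaced by two singles in the other. The resulting graph is a Fibonacci cube. Its average degree is $2m_n$, whose asymptotic value is known (Klavžar & Mollard 2014). We show that no weighting of its vertices gives a larger yield.

**Theorem 5.** *For every $n$, the largest total yield with displacement at most one is $2m_n=(1-1/\sqrt5)n+O(1)$. It is attained by the uniform distribution on all such pages.*

*Proof.* Let $D_k=m_k-m_{k-1}$ and $D_0=0$. Conditioning on whether a page starts with a flip gives

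$$D_k=\frac{f_{k-2}}{f_k}(1-D_{k-1})\qquad(k\ge2).$$

Thus $D_1=0$, $D_2=1/2$ and $D_3=1/6$. For $k\ge3$ we have $f_{k-2}/f_k\in[1/3,2/5]$, so $D_k\in[1/6,1/3]$ by induction. The recurrence also shows that $2D_k$ converges geometrically to $1-1/\sqrt5$.

For a distribution $\mu$ on pages of length $k$, let $\Phi_k(\mu)$ be the sum, over edges of the graph, of the smaller endpoint probability. Then $Y=2\Phi_n$, and the uniform distribution has $\Phi_k=m_k$. We prove the stronger claim that, for $k\ge1$ and $0\le\beta\le1-D_{k-1}$, the uniform distribution maximizes

$$\Phi_k(\mu)+\beta\,\mu(\text{the page starts with a single}).\tag{3}$$

This is trivial for $k=1$, and $\Phi_0=0$. For $k\ge2$, put

$$\gamma=\frac{f_{k-1}}{f_k}(1-D_{k-1}-\beta).$$

Then $0\le\gamma\le1-D_{k-2}$. This is immediate for $k\le3$. For $k=4$, we have $\gamma\le\frac35\cdot\frac56=\frac12$. For $k\ge5$, we have $\gamma\le\frac23$.

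Let $q$ be the probability of starting with a single. The edges that change the first rank match pages starting with a flip to pages starting with two singles. They contribute at most

$$(1-\gamma)(1-q)+\gamma\,\mu(\text{the page starts with two singles}).$$

Apply the induction hypothesis with parameter $\gamma$ to the pages starting with a single, and with parameter $0$ to the pages starting with a flip. This bounds (3) by

$$q\Big(m_{k-1}+\gamma\frac{f_{k-2}}{f_{k-1}}+\beta\Big)+(1-q)(m_{k-2}+1-\gamma).$$

By the choice of $\gamma$, the coefficients of $q$ and $1-q$ are equal, so the bound does not depend on $\mu$. Every step is an equality for the uniform distribution. This proves the claim, and $\beta=0$ gives the theorem. □

To sample this design, scan from the top and flip the next pair with probability $f_{k-2}/f_k$ when $k$ documents remain. Put ranks $p,p+1$ to a vote whenever they hold documents $p,p+1$ in either order.

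For weighted votes we do not obtain the exact optimum. However, on long lists the efficiency $4/7$ of our first example is within 1.5% of it.

**Theorem 6.** *Every design with displacement at most one has $\sum_pe_p\le0.58\,n$.*

*Proof.* Consider an edge whose flip is immediately preceded by a run of exactly $j$ singles. Let $x$ be the probability of the page with this flip, and $x'$ that of the page without it. The edge contributes

$$\frac{4xx'}{x+x'}\le4\alpha_j^2x+4(1-\alpha_j)^2x'$$

for any real $\alpha_j$. Take $\alpha_0=0.538$, $\alpha_1=0.659$, $\alpha_2=0.605$, and $\alpha_j=0.6195$ for $j\ge3$.

Now collect the coefficient of one page. A run of $j$ singles followed by a flip occupies $j+2$ ranks and contributes four times

$$\alpha_j^2+\sum_{i=0}^{j-2}(1-\alpha_i)^2.$$

For $j=0,\dots,4$, this is below $0.2895$, $0.4343$, $0.5795$, $0.7136$ and $0.8696$ respectively. Each further single adds less than $0.145$. It is therefore always at most $0.145(j+2)$. A final run of $j$ singles contributes only the sum, which is zero for $j\le1$ and at most $0.145j$ otherwise, since then $\alpha_j^2\ge0.29$. Every page thus has coefficient at most $0.58n$. □

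| Design | Documents moved | Total yield | Total efficiency |
|---|---|---|---|
| Three-page design | 4.50 | 0 | 0 |
| FairPairs | 4.50 | 4.50 | 4.63 |
| FreePairs, same exposure | 4.50 | 4.50 | 5.33 |
| Uniform within one rank | 5.28 | 5.28 | 5.28 |

Table 2: Expected values for ten results, calculated from the formulas above. Efficiency uses the best weights for each design.

### Within $d$ Ranks

Let $\varepsilon(d)$ be the upper limit, as $n\to\infty$, of the minimum of $1-Y/n$ over designs with displacement at most $d$. Theorem 5 says that $\varepsilon(1)=1/\sqrt5$.

The obvious extension of FairPairs shuffles consecutive blocks of $d+1$ documents and loses a fraction $1/(d+1)$ of the pairs. It lets each document reach only about half of its permitted ranks. We recover the other half by staggering the blocks over several piles and interleaving the piles at random.

**Theorem 7.** *For every $d$, $\varepsilon(d)\ge1/(2d+1)$. As $d\to\infty$, $\varepsilon(d)=(1+o(1))/(2d)$.*

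*Proof.* Each row of $M$ has at most $2d+1$ nonzero entries, so the lower bound follows from Theorem 2(b).

For the construction, fix an integer $h\ge2$. Let $s$ be a multiple of $h$, and put $W=hs$ and $L=hW$. We design a list of length $L$, numbering documents and ranks from zero.

*Blocks and piles.* Call $0,\dots,L-1$ *slots*. For each integer $g$, block $g$ consists of the slots $x\equiv g\pmod h$ with $gs\le x<gs+W$. These blocks partition the slots. Assign the documents, in their original order, to the blocks in order of increasing $g$, giving each block as many documents as it has slots.

Let document $i$ and slot $x$ belong to block $g$. Then $i-x$ is at most the number of slots that are at least $x$ and lie in blocks up to $g$. Since $x\ge gs$, this number is at most

$$\sum_{j=0}^{h-1}\frac{W-js}{h}=\frac{W+s}2.$$

Likewise, $x-i$ is at most the number of slots below $gs+W$ in blocks from $g$ onward, which has the same bound. Hence

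$$|i-x|\le(W+s)/2.\tag{4}$$

For $c=0,\dots,h-1$, form pile $c$ by stacking the blocks $g\equiv c\pmod h$ in increasing order, shuffling each block uniformly. Each pile has $L/h$ documents. Entry $t$ of pile $c$, counted from zero, belongs to the block of slot $c+ht$. Interleave the piles uniformly at random, keeping the order within each. This gives the uniform distribution on a set $S$ of pages.

*Yield.* An adjacent exchange leaves $S$ only if its two documents belong to the same pile and to different blocks. There are fewer than $L/s$ boundaries between blocks within piles, since a boundary before block $g$ requires $0<gs<L$. The ranks occupied by a pile form a uniformly random subset of size $L/h$. Two given consecutive entries are therefore adjacent on the page with probability

$$\binom{L-1}{L/h-1}\Big/\binom L{L/h}=\frac1h.$$

On average, at most $L/(sh)=h$ exchanges leave $S$. So at least $|S|(L-1-h)$ pairs $(\pi,p)$ have both $\pi$ and $\pi^p$ in $S$.

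*Displacement.* Let $R=\sqrt{2L\ln L}$. Call a page *good* if, for every $p$, its first $p$ ranks contain $p/h\pm R$ documents from each pile. Hoeffding's (1963) inequality for sampling without replacement bounds the probability of each violation by $2e^{-2R^2/p}\le2L^{-4}$. The fraction of bad pages is thus at most $2h/L^3\le1/(2L)$.

Deleting a page destroys at most $2L$ of the pairs counted above. The uniform design on good pages therefore has $Y\ge L-h-2$.

Suppose a good page shows entry $t$ of pile $c$ at rank $p$. Then $|t-p/h|\le R$, so $p$ is within $h(R+1)$ of slot $c+ht$. By (4), the displacement is at most

$$\frac{W+s}2+h(R+1)=\Big(1+\frac1h+o(1)\Big)\frac W2\qquad(s\to\infty).$$

Choose the largest $s$ for which this bound is at most $d$. Apply independent copies of the design to consecutive groups of $L$ documents, leaving any remainder in place. Then

$$\varepsilon(d)\le\frac{h+2}L=\frac{1+2/h}{W}=\frac{(1+2/h)(1+1/h)+o(1)}{2d}.$$

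Since $h$ was arbitrary, the theorem follows. □

## Conclusions

We asked how much a ranking must be disturbed to obtain preferences with the guarantee of FairPairs. Sound vote counting requires both orders of a pair to be balanced in every context. Even so, the loss of yield and efficiency is determined up to small constants by exposure alone, and the maximum entropy design attains the best possible efficiency guarantee in terms of overlap. We also found the largest yield within one rank, and the asymptotically smallest loss within $d$ ranks.

Two constants remain open. The best factor that any design rule can achieve in the yield bound of Theorem 3 lies between 2 and 3. The best efficiency per rank with displacement one, on long lists, lies between $4/7$ and $0.58$.
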